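# The cost of discovering a region by adaptive mesh refinement: islands, lenses, and junctions in planar John partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A phase diagram can be explored by querying the labels of individual parameter points. Experiments with adaptive mesh refinement suggest that a small region is easy to discover if it has several neighbors, or neighbors of about its own size. Here we turn this observation into sharp bounds. We consider a square divided into finitely many distinctly labeled regions that satisfy a John condition, which forbids cusps and narrow necks but allows fractal boundaries. Let $\Gamma\ge2$ bound the ratio of the diameters of touching regions. We introduce a refinement heuristic that needs only the John constant, and we bound the number of queries it spends per region found. The bound is $O(\Gamma^2)$ while any region is missing. It is $O(\Gamma^s)$, where $s$ is a covering exponent of the boundaries, while some missing region is not enclosed by a single region. It is $O(\log\Gamma)$ while some missing region is not enclosed by two regions or sides of the square. For $1\le s<2$ and suitable fixed shape constants, all three bounds are optimal in the worst case, even among randomized searches. We exhibit $K$ rectangles that the new heuristic discovers with $O(K)$ queries, while the heuristic of Phillips, with fixed weights and batch size, needs exponentially many. In three dimensions the logarithmic bound fails for every search.

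*Keywords:* phase diagrams, adaptive mesh refinement, query complexity, John domains

## 1. Introduction

The ordered states of a self-organizing system are often located by running one simulation or experiment per parameter point. The interesting states may occupy very little of the parameter space. For example, Phillips and Voth [1] identified a small, previously overlooked phase of the Lennard-Jones-Gauss system between two much larger ones.

Phillips [2] proposed searching for such regions by refining a mesh. Its elements are ranked by their area, the number of labels they carry, and the novelty of those labels. She proved that the queries become dense, so that every region is eventually found. From numerical examples she concluded that the search works best when regions have more than one neighbor, or neighbors of similar area, and that islands are hard to find. The best weights also depended on whether islands were present. Terayama et al. [3] later observed that uncertainty sampling, too, finds small phases early when they lie on the boundaries of large ones.

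These observations raise a quantitative question. How many queries does a new region cost, if all that is controlled is how the regions adjoin one another and how much the sizes of neighbors differ?

Here we answer this question for partitions of a square into distinctly labeled John regions. The number of neighbors turns out to be the wrong measure, since three small regions that touch each other can together form an island. What matters is the *enclosure number*, the least number of other regions, or sides of the square, needed to surround a region. Suppose that the diameters of touching regions differ by a factor of at most $\Gamma\ge 2$, and that the boundaries have covering exponent $s$. (Convex regions have $s=1$, and $s=2$ is always admissible.) Put

$$\phi_1(\Gamma)=\Gamma^2,\qquad \phi_2(\Gamma)=\Gamma^s,\qquad \phi_3(\Gamma)=\log\Gamma. \tag{1}$$

We give one heuristic, tuned only to the John constant, with the following property for $j=1,2,3$. If it has issued $n$ queries and found $k$ regions, and a region of enclosure number at least $j$ is still missing, then $n=O(k\,\phi_j(\Gamma))$. Neither the total number of regions nor the absolute size of the smallest one enters this bound. For $s<2$ and suitable shape constants, no search has a better worst-case rate.

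This guarantee differs from earlier ones in what it assumes about small regions. The minimax theory of Castro and Nowak [4] concerns the accuracy with which a boundary is located. The graph algorithm of Dasarathy et al. [5] is analyzed by waiting for random samples to hit every component, at a cost at least inversely proportional to the relative size of the smallest. The certified algorithm of Liu et al. [6] for quantum phase diagrams starts from a reference state in each gapped region. Logarithmic dependence on the resolution is known for convex regions [7], with tight bounds for axis-parallel boxes [8]. Those results allow thin regions and higher dimensions, but they infer labels by convexity. With no condition on shape, even finding a point where three labels meet takes polynomially many queries in the inverse resolution [9]. Our logarithmic bound uses neither convexity nor smoothness. It comes from the topology of the plane.

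In Section 2 we state the assumptions and introduce the heuristic. In Section 3 we prove the upper bounds. In Section 4 we give examples that prove the lower bounds, separate the new heuristic from that of [2], and show what fails in three dimensions. Section 5 contains concluding remarks.

## 2. A Learning Heuristic

We begin with the assumptions. The parameter space is $\Omega=[0,1]^2$. A *map* is a finite family of disjoint, nonempty, open, connected sets, called *regions*, whose closures have union $\Omega$. A query at $x$ returns the label of a region whose closure contains $x$. On boundaries the choice is arbitrary. Different regions have different labels, and a region is *found* once its label has been returned. We write $d(R)$ for the diameter of $R$, and $B(x,r)$ and $\bar B(x,r)$ for open and closed discs.

### 2.1. Regions and Their Neighbors

#### 2.1.1. Shape

Fix $0<c\le1/3$. We assume that every region $R$ satisfies the following *John condition* (see [10] for background). There is a point $z_R$ to which each $y\in R$ is joined by a path in $R$ such that

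$$B(w,c|w-y|)\subset R\quad\text{for every point } w \text{ of the path.} \tag{2}$$

A convex region containing a disc of radius $c\,d(R)$ satisfies (2), using straight paths.

Taking $w=z_R$ shows that $B(z_R,c\,d(R)/2)\subset R$. It follows that

$$\text{if } y\in\bar R \text{ and } 0<t\le d(R)/2, \text{ then } B(w,ct)\subset R \text{ for some } w\in\bar B(y,t). \tag{3}$$

Indeed, for $y\in R$ we follow the path until it is at distance $t$ from $y$ or reaches $z_R$. For $y\in\partial R$ we pass to a limit.

#### 2.1.2. Size

Two regions *touch* if their closures meet. Let $\Gamma\ge2$ be such that $d(R)\le\Gamma d(R')$ whenever $R$ and $R'$ touch.

#### 2.1.3. Roughness

Let $s\in[1,2]$ and $M$ be such that every $\partial R$ can be covered by $M(d(R)/t)^s$ discs of radius $t$, for all $0<t\le d(R)$. This always holds with $s=2$ and $M=4$. It is used only in bounds in which $s$ appears.

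#### 2.1.4. Enclosure

A *piece* is the closure of a region or one of the four closed sides of $\Omega$. A family of pieces other than $\bar R$ *encloses* $R$ if $R$ lies in a bounded component of the complement of their union in the plane. The *enclosure number* $\kappa(R)$ is the least size of such a family, so $1\le\kappa(R)\le4$.

An island has $\kappa=1$. A *lens*, lying within the boundary between two regions, has $\kappa=2$. Regions 4 and 5 of the test case in [2] are of these two kinds. A small region at a junction of three large ones typically has $\kappa=3$. In a map of convex regions every region has $\kappa\ge3$, because two compact convex sets cannot separate the plane.

### 2.2. Mesh Generation and Refinement

The mesh elements are closed dyadic squares. Initially $\Omega$ is the only element, and its center is queried. Refining an element replaces it by its four quarters, whose centers are then queried. The *nodes* are all the points queried so far. The mesh need not be conforming, so no further refinements are made.

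### 2.3. Scoring Function

Put $L=33/c$, and let $T$ be an element with side $h$ and center $q$. We say that $T$ *sees* a region if a node with its label lies in $\bar B(q,Lh)$. It sees a side of $\Omega$ if that side meets this disc. Let $N(T)$ be the number of regions and sides that $T$ sees.

The *spread* of a found region is the diameter of the set of all nodes with its label. Let $\sigma(T)$ be the least spread among the regions that $T$ sees. For $j=1,2,3$ define

$$\lambda_j(T)=\begin{cases}h/\sigma(T)&\text{if }N(T)\ge j,\\ 0&\text{otherwise,}\end{cases} \tag{4}$$

where $h/0=\infty$. The ingredients are those of [2]: element size, number of labels, and novelty. Here they are multiplied rather than added, and a label counts as novel when its spread is small.

A *$j$-step* refines an element of highest score $\lambda_j$, with ties broken in favor of a largest element. An iteration consists of a 1-step, a 2-step, and a 3-step, with scores updated after each. It issues twelve queries.

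## 3. Mathematical Analysis

In this section we show that the heuristic spends $O(\phi_j(\Gamma))$ queries per region found, as long as a region with $\kappa\ge j$ is missing. We first show that such a region keeps the highest score large. We then count the steps that can have a large score. Constants written $C$ or $O(\cdot)$ depend only on $c$, and also on $M$ when $s$ appears.

**Definition 3.1.** *A piece is known if it is a side or the closure of a found region. For $x\in\Omega$, $\delta(x)$ is the distance from $x$ to the union of the known pieces.*

The missing regions may form long chains and may surround found regions. Even so, they must come close to several known pieces at a single point. We use a classical theorem of Borsuk and Eilenberg [11]: if $E\subset\mathbb C$ is compact and $p$ lies in the unbounded component of its complement, then $z-p$ has a continuous argument on $E$.

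**Theorem 3.2.** *Let $j\in\{1,2,3\}$, and suppose that a region $R$ with $\kappa(R)\ge j$ is missing. Then there is $x\in\Omega$ such that $\bar B(x,\delta(x))$ meets at least $j$ known pieces and contains a point at which a found region touches a missing region.*

*Proof.* Let $U=\{x\in\Omega:\delta(x)>0\}$. This set is open and contains $R$, and $\bar U$ is covered by the closures of the missing regions. For a known piece $F$, let

$$V_F=\{x\in\Omega:\operatorname{dist}(x,F)=\delta(x)\}.$$

These closed sets cover $\Omega$.

It suffices to find $x\in\bar U$ lying in $j$ of the sets $V_F$, one of which belongs to a found region $X$. To see this, let $y$ be a point of $\bar X$ nearest to $x$. Either $y=x$, or $y$ lies on the boundary of $B(x,\delta(x))\subset U$. In both cases $y\in\bar U$, so $X$ touches a missing region at $y$.

Suppose first that $j\le2$, and let $U_0$ be the component of $U$ containing $R$. Some region has been found, so $U_0$ is not the whole open square. Hence $\partial U_0$ meets the closure of a found region $X$. This settles $j=1$. If $\bar U_0\cap V_{\bar X}$ meets no other $V_F$, then the connected set $\bar U_0$ meets no other $V_F$ at all. In that case $\partial U_0\subset\bar X$, so $\kappa(R)=1$. This settles $j=2$.

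Now let $j=3$ and fix $p\in R$. Since $\kappa(R)\ge3$, the function $\frac1{2\pi}\arg(z-p)$ has a continuous branch on the union of any two known pieces. Fix a branch $\vartheta_F$ on each known piece $F$. Pieces are connected, so $\vartheta_F$ and $\vartheta_G$ each differ by a constant from a branch on $F\cup G$. Thus $\vartheta_F-\vartheta_G$ takes a single integer value $\nu(F,G)$ on $F\cap G$. Put $\nu(F,G)=0$ if $F\cap G$ is empty. Then $\nu$ is antisymmetric, and

$$\nu(F,G)+\nu(G,H)+\nu(H,F) \tag{5}$$

vanishes whenever two of $F,G,H$ coincide or all three have a common point. For the sides $S_1,\dots,S_4$ in counterclockwise order, the cyclic sum $\sum_i\nu(S_i,S_{i+1})$ is the winding number of $\partial\Omega$ about $p$, which is 1.

We now argue as in Sperner's lemma. Triangulate $\Omega$ finely, and give each vertex $v$ a known piece $F$ with $v\in V_F$. For boundary vertices choose a side containing $v$. Add (5) over all triangles, oriented counterclockwise. Interior edges cancel, and the total is 1. So some triangle carries three distinct pieces with no common point.

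Let the size of the triangles tend to zero. Along a subsequence the three pieces $F,G,H$ are fixed, and the triangles converge to a point $x\in V_F\cap V_G\cap V_H$. Since $F\cap G\cap H$ is empty, $\delta(x)>0$ and $x\in U$. If all three pieces were sides, $x$ would be the center of $\Omega$, which is a node and has $\delta=0$. So one of them belongs to a found region. ∎

Next we show that some element can see what lies near a given point.

**Lemma 3.3.** *At any time, and for any $x\in\Omega$, there is an element $T$, of side $h$, such that*

1. *$\bar B(x,h)$ contains a node;*
2. *$T$ sees every side and every found region whose closure meets $\bar B(x,h)$;*
3. *every missing region whose closure meets $\bar B(x,h)$ has diameter less than $2h/c$.*

*Proof.* Put $a=3/c$. Among the elements whose distance from $x$ is at most $a$ times their own side, let $T$ be a largest. Every element meeting $\bar B(x,ah)$ then has side at most $h$. So every point of $\Omega\cap\bar B(x,ah)$ is at distance less than $h$ from a node. This proves the first claim.

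Let $\bar R$ meet $\bar B(x,h)$. If $d(R)\ge2h/c$, then (3) gives a disc $B(w,h)\subset R$ with $|w-x|\le h+h/c$. This disc contains a node, which lies within $ah$ of $x$. This proves the third claim. If $d(R)<2h/c$ and $R$ is found, then all its nodes lie within $ah$ of $x$. The center of $T$ is within $(a+1)h$ of $x$, and $L\ge2a+1$, so the second claim follows. ∎

**Corollary 3.4.** *While a region with $\kappa\ge j$ is missing, some element has $\lambda_j\ge c/(2\Gamma)$.*

*Proof.* Take $x$ from Theorem 3.2, with the found region $X$ touching the missing region $R'$. Take $T$ from Lemma 3.3. Nodes lie in known pieces, so $\delta(x)\le h$. Hence $N(T)\ge j$, and $T$ sees $X$. Therefore

$$\sigma(T)\le d(X)\le\Gamma d(R')<2\Gamma h/c.\qquad∎$$

The spread of a region can be much smaller than its diameter, which might cause needless refinement. The next lemma rules this out near a selected element.

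**Lemma 3.5.** *Suppose that a $j$-step selects an element $T$ with side $h$ and center $q$. At that moment, every region $R$ with $d(R)\ge Lh$ and $\operatorname{dist}(q,\bar R)\le2d(R)$ has been found and has spread at least $c\,d(R)/4$.*

*Proof.* Every element $T'$, with side $h'$ and center $q'$, satisfies

$$h'\le h+|q'-q|/L. \tag{6}$$

Otherwise $T'$ would be larger than $T$ and would see everything that $T$ sees. Its score would be at least that of $T$, and it would have been preferred.

Write $d=d(R)$. If $T'$ meets $R$, then $|q'-q|\le3d+h'$, and (6) gives $h'\le4d/(L-1)\le cd/8$. So each of the two points $z_R\pm(cd/4,0)$ has a node within distance $cd/8$. These nodes lie in $B(z_R,cd/2)\subset R$ and are at least $cd/4$ apart. ∎

Two John regions can stay close to each other along a fractal set, but three cannot. We use the theorem of van Kampen, Hanani, and Tutte [12, 13]: under any continuous map of the graph $K_{3,3}$ into the plane, two edges without a common vertex have intersecting images. The lemma is a quantitative form of the classical fact that three disjoint planar domains have at most two common accessible boundary points.

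**Lemma 3.6.** *For any three distinct pieces and any $t>0$, the points within distance $t$ of all three can be covered by two closed discs of radius $8t/c$.*

*Proof.* Replace each side by the open unit square that adjoins it outside $\Omega$. We then have three disjoint open sets $R_1,R_2,R_3$ satisfying (2). If the claim fails, there are points $x_1,x_2,x_3$, each within distance $t$ of all three sets, that are pairwise more than $8t/c$ apart.

Choose $y_{ai}\in R_i\cap B(x_a,2t)$. Join $x_a$ to $z_{R_i}$ by the segment to $y_{ai}$, followed by a path $\gamma_{ai}$ as in (2). Suppose that $\gamma_{ai}$ contains a point $w\in B(x_b,2t)$ with $b\ne a$. Then $c|w-y_{ai}|\ge4t$, so $B(x_b,2t)\subset R_i$. This is impossible, because that disc meets the other two sets.

The three discs $B(x_a,2t)$ are disjoint, and so are the three sets $R_i$. Hence the route from $x_a$ to $z_{R_i}$ misses the route from $x_b$ to $z_{R_l}$ whenever $a\ne b$ and $i\ne l$. This contradicts the theorem just quoted. ∎

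We can now count the steps with a large score. We charge squares to nearby features one scale at a time, as is usual for quadtree meshes [14]. Here each charge must go to a region that has already been found.

**Theorem 3.7.** *Let $0<\varepsilon\le1/2$, and suppose that $k$ regions have been found. The number of $j$-steps so far that selected an element with $\lambda_j\ge\varepsilon$ is at most $Ck\,(\log\Gamma+\phi_j(1/\varepsilon))$.*

*Proof.* No square is selected twice, so we count squares. A disc of radius $r\ge h$ contains the centers of $O(r^2/h^2)$ dyadic squares of side $h$.

Let $T$ be a square to be counted, with side $h$ and center $q$, and put $t=Lh$. Consider the region of least spread that $T$ saw when selected. By Lemma 3.5, its diameter is either less than $t$ or at most $4h/(c\varepsilon)$. So if $X$ is a region of least diameter among those that $T$ saw, then $d(X)\le t/\varepsilon$.

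*Case 1: $d(X)\ge t$.* Fix $X$ and $h$.

For $j=1$, the center $q$ is within $t$ of $\bar X$. This leaves $O((d(X)/t)^2)$ squares.

For $j=2$, the disc $\bar B(q,t)$ meets $\bar X$ and another piece, so it meets $\partial X$. This leaves $O((d(X)/t)^s)$ squares.

For $j=3$, the disc meets two further pieces that $T$ saw. Each is a side, or belongs to a region of diameter at least $d(X)$ within distance $2d(X)$ of $X$. By (3), each such region contains a disc of radius $c\,d(X)/2$ within distance $O(d(X))$ of $X$. These discs are disjoint, so there are $O(1)$ possible triples of pieces. By Lemma 3.6, each triple leaves $O(1)$ squares.

Summing over the dyadic $h$ with $1\le d(X)/t\le1/\varepsilon$ gives $O(\phi_j(1/\varepsilon))$ squares for each found region $X$.

*Case 2: $d(X)<t$.* Attach up to three lengths to each found region $Z$:

- its diameter $d(Z)$;
- the side $h^+(Z)$ of the largest dyadic square whose center is a node with label $Z$;
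- the side $h^-(Z)$ of the smallest square selected so far by a $j$-step while seeing $Z$, if there is one.

We claim that some found region $Z\subset\bar B(q,3t)$ has one of these lengths in the interval $[h/(4L\Gamma),\,Lh]$. Given the claim, each $Z$ accounts for $O(\log\Gamma)$ values of $h$, and for $O(1)$ squares at each value. This proves the theorem.

Let $u$ be the dyadic length with $h/(2\Gamma)<u\le h/\Gamma$. Note that $h^-(X)\le h$ and $\bar X\subset\bar B(q,2t)$. If $d(X)\ge u/2$ or $h^-(X)\ge u/(2L)$, take $Z=X$.

Otherwise, let $T_0$ be a selected square of side $h^-(X)<u/(2L)$ that saw $X$. Its center $q_0$ is within $u/2$ of a point $y\in\bar X$. The dyadic square of side $u$ containing $T_0$ was once an element. So its center $q_1$ is a node, and $|q_1-q_0|<u$. Let $Y$ be the region whose label was returned at $q_1$.

Suppose that $d(Y)<u/2$. The center of every dyadic square of side greater than $u$ is at least $u/\sqrt2$ from $q_1$. So $h^+(Y)=u$, and we take $Z=Y$.

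Suppose instead that $d(Y)\ge u/2$. The segment from $y$ to $q_1$ is covered by two closed sets: the union of the closed regions of diameter less than $u/2$, and the union of the others. It meets both, so they intersect on it. Hence it meets the closure of a region $Z$ with

$$u/2\le d(Z)<\Gamma u/2\le h/2.$$

The segment lies in $\bar B(q_0,u)$. So Lemma 3.5, applied to $T_0$, shows that $Z$ has been found.

In both of these last cases $Z\subset\bar B(y,2h)\subset\bar B(q,3t)$, which proves the claim. ∎

The main result follows.

**Theorem 3.8.** *Let the map satisfy the assumptions of Section 2, and let $j\in\{1,2,3\}$. Suppose that the heuristic has issued $n$ queries and found $k$ regions, and that a region with $\kappa\ge j$ is still missing. Then*

$$n\le C\,k\,\phi_j(\Gamma). \tag{7}$$

*In particular, in a map of $K$ regions, all regions with $\kappa\ge j$ are found within $O(K\phi_j(\Gamma))$ queries.*

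*Proof.* By Corollary 3.4, every $j$-step so far had score at least $c/(2\Gamma)$. There have been $n/12-O(1)$ such steps. Apply Theorem 3.7 with $\varepsilon=c/(2\Gamma)$. ∎

If a valid $\Gamma$ is known, Corollary 3.4 also gives a stopping criterion. Once every $\lambda_j$ is below $c/(2\Gamma)$, no region with $\kappa\ge j$ remains. By Theorem 3.7 this happens within $O(K\phi_j(\Gamma))$ queries.

Two other goals in [2] are to sample the regions equally and to estimate their areas from a Voronoi tessellation. The same run meets both, up to constant factors.

**Corollary 3.9.** *Under the assumptions of Section 2, suppose that the map has $K$ regions, all with $\kappa\ge j$, and that $n\ge CK\phi_j(\Gamma)$ queries have been issued.*

*(a) Every region contains at least $n/(CK)$ nodes.*

*(b) Give each point the label of a nearest node, and let $\hat R$ be the set labeled $R$. If $0<\varepsilon\le1/2$ and $n\ge CK\varepsilon^{-s}$, then for every region the symmetric difference $\hat R\triangle R$ has area at most $C\varepsilon^{2-s}$ times that of $R$.*

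*Proof.* For large $C$, all regions are found during the first half of the iterations.

(a) By Theorem 3.7, there is a moment in the second half when every $\lambda_1$ is below some $\varepsilon_1=O(\sqrt{K/n})$, and we may assume $\varepsilon_1\le c/4$. By Lemma 3.3, each point of $R$ is then at distance less than $\varepsilon_1d(R)$ from a node. Covering $B(z_R,c\,d(R)/4)$ in this way takes at least $(c/(4\varepsilon_1))^2$ nodes, all in $R$.

(b) Similarly, there is a moment in the second half when every $\lambda_2$ is below $\varepsilon$. For $x\in\hat R\triangle R$, take $T$ from Lemma 3.3 at that moment. The disc $\bar B(x,h)$ contains the node that is now nearest to $x$. It therefore meets $\bar R$ and another closed region, and so it meets $\partial R$. Since $T$ sees both regions, $h<\varepsilon\,d(R)$. Thus $\hat R\triangle R$ is covered by $M\varepsilon^{-s}$ discs of radius $2\varepsilon\,d(R)$, while $R$ contains a disc of radius $c\,d(R)/2$. ∎

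## 4. Examples

### 4.1. Worst Cases

In this section we show that none of the three rates can be improved. The counting arguments are standard. The task is to realize them within the assumptions of Section 2.

**Theorem 4.1.** *For each $s\in[1,2)$ there are positive constants $c,M,\beta,\Gamma_0$ such that the following holds for $j\in\{1,2,3\}$, $K\ge5$, and $\Gamma\ge\Gamma_0$. Consider the maps with parameters $c,\Gamma,s,M$ that have at most $K$ regions, all with $\kappa\ge j$. If a possibly randomized search finds all regions of each such map within $n$ queries with probability at least $1/2$, then $n\ge\beta K\phi_j(\Gamma)$.*

*Proof.* We choose the map at random, so it suffices to treat deterministic searches. Divide $\Omega$ into $m^2$ equal square tiles, where $m=\lfloor\sqrt{K/5}\rfloor$. We describe each tile as if it were the unit square. Put $g=\lfloor\Gamma/10\rfloor$. The square $[1/3,2/3]^2$ contains $g^2$ disjoint closed squares of side $1/(6g)$, which we call *sites*. The diameter of a tile is at most $\Gamma$ times that of a site.

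For $j\le2$ we start from a fixed map with $P$ disjoint sites in all. We cut out one site, chosen uniformly, as a new region. Until the search queries that site, it behaves as it does on the fixed map. Its success probability is therefore at most $n/P$, so $n\ge P/2$.

*Islands ($j=1$).* Let each tile be a region. Then $P=m^2g^2$.

*Lenses ($j=2$, $s=1$).* Cut each tile into two regions along its horizontal midline. Use $g$ disjoint sites of the same size as before, centered on the middle third of this line. Then $P=m^2g$. Every closed region is a topological disc, so $\kappa\ge2$ throughout.

*Junctions ($j=3$).* In every tile, independently and uniformly, choose one of the $g^2$ sites as a region. Extend its four edges in a pinwheel, cutting the rest of the tile into four rectangles. All regions are convex, so $\kappa\ge3$. Label them by tile and by position in the pinwheel, and assign each point on a tile border to a fixed tile.

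A query then has at most five possible answers. A sequence of answers that finds every region determines all the chosen sites. So the success probability is at most $5^n/g^{2m^2}$, which gives the bound.

In these three constructions every region other than a site is a union of at most four rectangles with sides at least $1/3$, linked by overlaps that contain squares of side $1/3$. So $c$ and $M$ can be taken to be absolute constants.

*Rough lenses ($j=2$, $1<s<2$).* For later use we give this construction in dimension $D\in\{2,3\}$, with $D-1<s<D$. We use two colors if $D=2$ and six if $D=3$.

Put $\theta=2^{-D/s}<1/2$. Place a cube of side $\theta$ at the center of each of the $2^D$ half-size subcubes of the unit cube, and call what remains the *shell*. For each color, mark a point, its *port*, in the interior of the top face of the unit cube. The small cubes inherit ports by similarity.

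For each color, draw a polygonal tree whose leaves are its $2^D+1$ ports and which otherwise lies in the interior of the shell. The trees can be chosen disjoint. For $D=3$ this follows from general position. For $D=2$ the first tree meets each boundary curve only once, so it does not disconnect the shell, and the second tree can be drawn.

Divide the shell into boxes by a fine rectangular grid, and give each box that meets a tree the color of that tree. Color the remaining boxes one at a time, each like an already colored box with which it shares a face. Each color class is then connected through faces and contains a neighborhood, in the shell, of each of its ports.

Repeat this pattern inside the small cubes, for $p$ generations in all, where $p$ is the largest integer with $\theta^{-p}\le\Gamma$. There remain $2^{Dp}\ge(\theta\Gamma)^s$ cubes of side $\theta^p$. These are the sites, and they receive the first color. The regions of the fixed map are the interiors of the color classes.

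We check the assumptions after one site has been cut out. The colored regions have diameter at least $1/2$, so the size condition holds. For (2), go from $y$ straight to the center of its box or site. Then pass from center to center through shared faces, leaving each successive cube by the port of that color, and end at a fixed box of the outermost shell. Within a shell of side $\theta^l$, this second part of the path is at distance $O(\theta^l)$ from $y$. It also stays at least a fixed multiple of $\theta^l$ away from the boundary of the region. So (2) holds with $c$ independent of $p$.

Now let $D=2$. At scale $\theta^l$ with $l\le p$, the boundaries lie in $4^l$ squares of side $\theta^l$ and in grid lines of earlier generations. Since $4\theta>1$, these lines have total length $O((4\theta)^l)$. So $O(4^l)=O(\theta^{-ls})$ discs of radius $\theta^l$ suffice. At scales $t<\theta^p$, $O((4\theta)^p/t)=O(t^{-s})$ discs suffice.

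Place a copy of this pattern in every tile, and cut out only one site in all. Each colored region leaves its tile through its port without meeting another closed region of that tile. The new region can leave through either color. A closed region of one tile cannot enclose a region of another. Hence $\kappa\ge2$ throughout, and $P\ge m^2(\theta\Gamma)^s$. ∎

### 4.2. Comparison with the Weighted Heuristic

The heuristic of [2] gives a triangle of area $A$ the score $w_AA/A_{\min}$, plus label terms. Here $A_{\min}$ is the least area in the mesh. With label frequencies read as proportions, the label terms sum to a number in $[0,W]$, where $W$ is the sum of their weights. Each iteration marks at most $b$ triangles of highest score and divides each into four. Hanging nodes are then removed by longest-edge bisection. The meshes are conforming, and their angles are at least half the least initial angle [15, 16].

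Dividing by $A_{\min}$ guarantees density, but it also limits how uneven the mesh can become.

**Theorem 4.2.** *Run the heuristic of [2] on a square, with fixed nonnegative weights, $w_A>0$, and fixed $b$. Then after every iteration the largest and smallest areas satisfy*

$$A_{\max}/A_{\min}\le C'(1+W/w_A),$$

*where $C'$ depends only on $b$ and the initial mesh.*

*Proof.* Let $A_*$ be the least area and $\ell$ the shortest edge among the marked triangles. Every edge split during the iteration has length at least $\ell$. Indeed, an edge with a hanging node contains an edge already split, and the longest edge of its triangle is no shorter. So every new triangle has an edge of length at least $\ell/2$. By the angle bound its area is at least $\mu A_*$, for a constant $\mu\in(0,1]$.

Adjacent triangles have comparable areas. Starting from a largest triangle, we find that either all triangles, or at least $b$ of them, have area at least $\tau A_{\max}$, for a constant $\tau>0$. A marked triangle that is smaller than this scores at least as high as one of them. Hence

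$$A_*\ge\tau A_{\max}-(W/w_A)A_{\min}.$$

Let $\rho=A_{\max}/A_{\min}$. If $\rho\ge2W/(\tau w_A)$, then $A_*\ge\tau A_{\max}/2$, and the next ratio is at most $\max\{\rho,2/(\mu\tau)\}$. Otherwise the next ratio is at most $\rho/\mu\le2W/(\mu\tau w_A)$. The theorem follows by induction. ∎

Now cut $\Omega$ into a pinwheel of four rectangles around a central square of side $1/3$. Repeat inside the central square, $p$ times in all. This map has $K=4p+1$ convex regions, with $c=1/5$ and $\Gamma=3$.

**Corollary 4.3.** *The heuristic of Section 2 finds all regions of this map with $O(p)$ queries. Under the assumptions of Theorem 4.2, the heuristic of [2] needs at least $9^p/(C''(1+W/w_A))$ queries, where $C''$ depends only on $b$ and the initial mesh.*

*Proof.* The first statement is Theorem 3.8. For the second, a triangulation with $n$ nodes has fewer than $2n$ triangles, so $A_{\max}\ge1/(2n)$. The distance between two nodes is at least the least altitude of a triangle, which is at least a constant times $\sqrt{A_{\min}}$. Finding the five innermost regions requires five nodes in a square of side $3^{1-p}$. So $A_{\min}$ is at most a constant times $9^{-p}$, and Theorem 4.2 gives the bound. ∎

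### 4.3. Three Dimensions

Reference [2] suggests extending the search to three parameters. The definitions of Section 2.1 carry over to the unit cube, with balls for discs and six faces for the four sides. The largest possible enclosure number is then 6. Even this value gives no logarithmic bound.

**Theorem 4.4.** *For each $s\in(2,3)$ there are $c,\beta>0$ such that, for all large $\Gamma$, the following holds. There is a family of maps of the cube, each with seven regions, John constant $c$, size ratio at most $\Gamma$, and every enclosure number equal to 6. Any search that finds all regions of each of these maps with probability at least $1/2$ needs at least $\beta\Gamma^s$ queries.*

*Proof.* Use the last construction in the proof of Theorem 4.1, with $D=3$ and a single tile. Give each tree additional branches ending in the interiors of all six faces, keeping the trees disjoint. The John condition, the size condition, and the bound $n\ge(\theta\Gamma)^s/2$ follow as before.

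Any five pieces omit at least one face and at least one of the six colors. A colored region that is not among the five escapes along its branch through an omitted face. The new region escapes through a port into an omitted color, and from there in the same way. So five pieces enclose no region. ∎

A uniform grid finds all regions of these maps with $O(\Gamma^3)$ queries, and $s$ may be arbitrarily close to 3. The underlying phenomenon is known: Pankka and Wu [17] construct Lakes of Wada that are John domains in dimensions three and higher. Our example needs only a much simpler form of it.

## 5. Conclusions

We have determined, up to constants and for suitable shape parameters, the worst-case cost of discovering a region in a planar John partition. It is $\Gamma^2$ when islands are allowed, $\Gamma^s$ when lenses are allowed but islands are not, and $\log\Gamma$ when neither is. One heuristic attains all three rates without being told which case holds. This confirms both parts of the observation in [2], with the enclosure number in place of the number of neighbors.

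The results have limitations. Our constants are large, and we have not tested the heuristic numerically. Labels are assumed to be exact and to identify connected regions. This excludes a phase that occupies two separate regions, as the square phase does in the Lennard-Jones-Gauss example of [2]. It remains open whether the same rates hold when labels can repeat in this way, and how many parallel batches are needed to attain them.
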